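# A SHORT PROOF OF Δ-CONVERGENCE OF THE INEXACT PROXIMAL POINT ALGORITHM IN COMPLETE CAT(0) SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a monotone operator on a complete CAT(0) space which satisfies the range condition and has a zero. Khatibzadeh and Ranjbar proved that the proximal point algorithm $\Delta$-converges to a zero if the step sizes $\lambda_n$ are bounded away from zero and the errors are summable. We give a short, self-contained proof which treats the exact and inexact algorithms together. It uses only the definition of monotonicity, the triangle inequality, and the existence and uniqueness of asymptotic centers. With short additions, and still with summable errors, we recover two further known results: $\Delta$-convergence when $\sum\lambda_n^2=\infty$, and strong convergence when the operator is strongly monotone and $\sum\lambda_n=\infty$.

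2020 *Mathematics subject classification*: primary 47H05; secondary 47J25, 65K05.

*Keywords and phrases*: Hadamard space, monotone operator, proximal point algorithm, $\Delta$-convergence, asymptotic center.

## 1. Introduction

Many problems of optimization and nonlinear analysis ask for a zero of a monotone operator, and the proximal point algorithm of Martinet [15] and Rockafellar [17] is the basic way to approximate one. For a maximal monotone operator on a Hilbert space which has a zero, Rockafellar proved weak convergence when the step sizes $\lambda_n$ are bounded away from zero and the errors are summable. Brézis and Lions [5] relaxed the condition on the step sizes to $\sum\lambda_n^2=\infty$. Bačák [2] carried the algorithm for convex functions over to complete CAT(0) spaces, where $\Delta$-convergence takes the place of weak convergence.

Khatibzadeh and Ranjbar [10, Theorem 4.3] extended Rockafellar's theorem to monotone operators on complete CAT(0) spaces which satisfy the range condition. They show that resolvents are nonexpansive, compare resolvents of different orders, and then apply the demiclosedness principle and an Opial lemma. Errors are handled by a second argument [10, Lemma 4.2], which restarts the exact algorithm at each inexact iterate and shows that the resulting limits form a Cauchy sequence.

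The simplest later proof that we know for variable step sizes is due to Leuştean, Nicolae and Sipoş [13, Theorems 3.5 and 3.13]. It covers the exact algorithm under the condition $\sum\lambda_n^2=\infty$. It also goes through nonexpansiveness and a comparison of resolvents, and it ends with a criterion for Fejér monotone sequences. Kohsaka [12, Theorem 4.8] avoids nonexpansiveness for the exact iterates of a single mapping, which corresponds to a constant step size. His proof, like the recent one of Chaipunya and Kohsaka for monotone vector fields [6, Theorem 5.1], uses $\Delta$-convergent subsequences and an Opial lemma.

In this paper, we prove the whole theorem of Khatibzadeh and Ranjbar, errors included, from one inequality. We take the asymptotic center $q$ of an arbitrary subsequence and test monotonicity against the single point $z=J_1q$. This shows that $z$ would be a strictly better center than $q$ unless $z=q$, so $q$ is a zero. No resolvent of fixed order is applied to the iterates. Hence we need neither nonexpansiveness, nor the Cauchy–Schwarz inequality on which it rests, nor a comparison of resolvents. The errors are absorbed in the first estimate, so no restarting is needed, and no $\Delta$-convergent subsequence is extracted.

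The individual devices are known, and our contribution is the shorter route. Locating a fixed point as an asymptotic center goes back to Edelstein [9], and testing against the resolvent of the candidate point is familiar from Minty's theory [16]. The closest antecedents of our central step are [12, Lemma 4.1] and the proof of [13, Theorem 3.5]. Our basic inequality is the 'jointly $(P_2)$' inequality of [13]; see [11] for the case of convex functions. The estimate of the errors follows [17], and the last step is the observation in [8, Lemma 2.8].

Sections 2 and 3 contain the definitions and the basic inequality. The main theorem is proved in Section 4. Sections 5 and 6, which are not needed for that proof, adapt it to strongly monotone operators and to the step sizes of Brézis and Lions.

## 2. Preliminaries

A geodesic metric space $(X,d)$ is a CAT(0) space if, whenever $m$ is a midpoint of $a$ and $b$,

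$$d^2(x,m)\le \tfrac12 d^2(x,a)+\tfrac12 d^2(x,b)-\tfrac14 d^2(a,b)\qquad (x\in X).\tag{2.1}$$

Throughout, $X$ is a *Hadamard space*, that is, a complete CAT(0) space.

An *asymptotic center* of a bounded sequence $(x_n)$ is a minimizer of the function $x\mapsto\limsup_n d(x_n,x)$. The following fact is standard [7, Proposition 7]. We include its proof.

**Lemma 2.1.** *A bounded sequence in $X$ has exactly one asymptotic center.*

*Proof.* The function $r(x)=\limsup_n d(x_n,x)$ is 1-Lipschitz. Let $\rho=\inf r$. Put $x=x_n$ in (2.1), take upper limits and use $r(m)\ge\rho$. This gives

$$d^2(a,b)\le 2(r^2(a)-\rho^2)+2(r^2(b)-\rho^2)\qquad(a,b\in X).$$

So a minimizing sequence for $r$ is Cauchy, its limit is a minimizer, and any two minimizers coincide. □

A bounded sequence *$\Delta$-converges* to $p$ if $p$ is the asymptotic center of each of its subsequences (see [14]). If $d(x_n,y_n)\to0$, then corresponding subsequences of the bounded sequences $(x_n)$ and $(y_n)$ define the same function $r$, and so have the same asymptotic center.

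Following Berg and Nikolaev [3], we write $\overrightarrow{ab}$ for a pair $(a,b)\in X\times X$ and set

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).\tag{2.2}$$

The *dual space* $X^*$ of Ahmadi Kakavandi and Amini [1] consists of classes $[t\overrightarrow{ab}]$, with $t\in\mathbb R$ and $a,b\in X$, which act on pairs by

$$\langle[t\overrightarrow{ab}],\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle.$$

Two triples $(t,a,b)$ give the same class exactly when they act in the same way. The class $[\overrightarrow{aa}]$ acts as zero and is denoted by $\mathbf 0$.

## 3. Monotone operators

The definitions below are those of [10].

**Definition 3.1.** An operator $A:X\to2^{X^*}$ is *monotone* if

$$\langle u^*,\overrightarrow{zu}\rangle-\langle z^*,\overrightarrow{zu}\rangle\ge0\qquad(u^*\in Au,\ z^*\in Az).$$

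It is *$\alpha$-strongly monotone*, where $\alpha>0$, if the left side is always at least $\alpha d^2(u,z)$.

**Definition 3.2.** The *resolvent* of $A$ of order $\mu>0$ is given by

$$J_\mu x=\{u\in X:[\tfrac1\mu\overrightarrow{ux}]\in Au\}.$$

The operator satisfies the *range condition* if $J_\mu x\neq\emptyset$ for all $\mu>0$ and $x\in X$.

By definition, $p\in J_1p$ if and only if $\mathbf 0\in Ap$. Resolvents of monotone operators are single valued, but we shall not need this.

**Lemma 3.3.** *Let $A$ be monotone, $u\in J_\mu x$ and $z\in J_1q$. Then*

$$d^2(u,z)+d^2(z,q)-d^2(u,q)\le\frac1\mu\big(d^2(x,z)-d^2(u,z)-d^2(u,x)\big).\tag{3.1}$$

*Proof.* By (2.2), the left side is $2\langle[\overrightarrow{zq}],\overrightarrow{zu}\rangle$ and the right side is $2\langle[\frac1\mu\overrightarrow{ux}],\overrightarrow{zu}\rangle$. Since $[\overrightarrow{zq}]\in Az$ and $[\frac1\mu\overrightarrow{ux}]\in Au$, this is Definition 3.1. □

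## 4. Proximal point algorithm

Let $A$ satisfy the range condition. Given step sizes $\lambda_n>0$ and error bounds $e_n\ge0$, the inexact proximal point algorithm is

$$y_0\in X,\qquad u_n\in J_{\lambda_n}y_{n-1},\qquad d(u_n,y_n)\le e_n\qquad(n\ge1).\tag{4.1}$$

The exact algorithm is the case $e_n=0$. The next statement is [10, Theorem 4.3], with the summability hypothesis that its inexact part takes from [10, Lemma 4.2].

**Theorem 4.1.** *Let $X$ be a Hadamard space and let $A:X\to2^{X^*}$ be a monotone operator which satisfies the range condition and has a zero. If $\lambda_n\ge\lambda>0$ for all $n$ and $\sum e_n<\infty$, then every sequence $(y_n)$ generated by (4.1) $\Delta$-converges to a zero of $A$.*

*Proof.* (i) *The distance to each zero converges.* Let $p$ be a zero, so that $p\in J_1p$. With $z=q=p$, inequality (3.1) gives

$$d^2(u_n,y_{n-1})\le d^2(y_{n-1},p)-d^2(u_n,p).\tag{4.2}$$

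Hence

$$d(y_n,p)-e_n\le d(u_n,p)\le d(y_{n-1},p).$$

So $d(y_n,p)+\sum_{i>n}e_i$ is nonincreasing, and $d(y_n,p)$ and $d(u_n,p)$ converge to the same limit. In particular, both sequences of iterates are bounded, and $d(u_n,y_{n-1})\to0$ by (4.2).

(ii) *The asymptotic center $q$ of any subsequence $(u_{n_k})$ is a zero.* Choose $z\in J_1q$. By (3.1) and the triangle inequality $d(y_{n-1},z)\le d(y_{n-1},u_n)+d(u_n,z)$,

$$d^2(u_n,z)+d^2(z,q)\le d^2(u_n,q)+\frac2\lambda\,d(u_n,y_{n-1})\,d(u_n,z).\tag{4.3}$$

The last term tends to zero by (i). Writing $r(x)=\limsup_k d(u_{n_k},x)$ and taking upper limits along $(n_k)$, we obtain

$$r^2(z)+d^2(z,q)\le r^2(q).$$

Since $q$ minimizes $r$, it follows that $z=q$. Thus $\mathbf 0\in Aq$.

(iii) *The point $q$ does not depend on the subsequence.* By (i) and (ii), $d(u_n,q)$ converges. Therefore, for every $x\in X$,

$$\lim_n d(u_n,q)=r(q)\le r(x)\le\limsup_n d(u_n,x),$$

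so $q$ is the asymptotic center of the whole sequence $(u_n)$. Hence $(u_n)$ $\Delta$-converges to the zero $q$. So does $(y_n)$, because $d(u_n,y_n)\to0$. □

**Remark 4.2.** Curvature and completeness enter only through Lemma 2.1. The definitions of $X^*$ and of monotonicity given above make sense in any metric space. Theorem 4.1 therefore holds, with the same proof, in every metric space in which each bounded sequence has exactly one asymptotic center.

## 5. Strongly monotone case

Step (i) above does not use the lower bound on $\lambda_n$, and it yields slightly more than was stated. Let $A$ be monotone, let $p$ be a zero and suppose that $\sum e_n<\infty$. Denote the right side of (4.2) by $\delta_n\ge0$, and let $M$ bound all the distances $d(y_n,p)$ and $d(u_n,p)$. Then $\delta_n\le d^2(y_{n-1},p)-d^2(y_n,p)+2Me_n$, so

$$\sum_{n=1}^\infty\delta_n<\infty.\tag{5.1}$$

This gives [10, Theorem 4.4] directly for the inexact algorithm.

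**Theorem 5.1.** *Let $A$ be an $\alpha$-strongly monotone operator on a Hadamard space which satisfies the range condition and has a zero $p$. If $\sum\lambda_n=\infty$ and $\sum e_n<\infty$, then every sequence $(y_n)$ generated by (4.1) converges to $p$ in the metric.*

*Proof.* Strong monotonicity at $u_n$ and $p$, together with (2.2), gives

$$2\alpha\lambda_nd^2(u_n,p)\le2\langle\overrightarrow{u_ny_{n-1}},\overrightarrow{pu_n}\rangle\le\delta_n.$$

By (5.1) and $\sum\lambda_n=\infty$, the common limit of $d(u_n,p)$ and $d(y_n,p)$ is zero. □

## 6. Brézis–Lions case

We finally show that the argument also covers the step sizes allowed in [5, 13], with errors. The result can be obtained by combining [13, Theorem 3.13] with the restarting argument of [10, Lemma 4.2]. We replace that argument by a function which does not increase under resolvents.

Only in this section do we use the Cauchy–Schwarz inequality

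$$|\langle\overrightarrow{ab},\overrightarrow{xy}\rangle|\le d(a,b)\,d(x,y),$$

which holds in every CAT(0) space [3]. It shows that, for $w^*=[t\overrightarrow{ab}]$, the number $\|w^*\|=|t|d(a,b)$ is the least $L\ge0$ such that $|\langle w^*,\overrightarrow{xy}\rangle|\le L\,d(x,y)$ for all $x,y\in X$. For an operator $A$ with nonempty graph, put

$$\kappa(x)=\inf\{d(x,w)+\|w^*\|:w\in X,\ w^*\in Aw\}.$$

This 1-Lipschitz function measures the distance from $(x,\mathbf 0)$ to the graph of $A$. It is a nonlinear $K$-functional, of the kind used for monotone operators in [4].

**Lemma 6.1.** *Let $A$ be monotone and satisfy the range condition. If $u\in J_\mu x$, then $\kappa(u)\le\kappa(x)$.*

*Proof.* Let $w^*\in Aw$. Choose $v\in J_\mu w$ and put $v^*=[\frac1\mu\overrightarrow{vw}]\in Av$. Monotonicity at $v$ and $w$ gives

$$\tfrac1\mu d^2(v,w)\le-\langle w^*,\overrightarrow{wv}\rangle\le\|w^*\|\,d(v,w),$$

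so $\|v^*\|\le\|w^*\|$. Monotonicity at $u$ and $v$, together with (2.2), gives

$$0\le\langle\overrightarrow{ux},\overrightarrow{vu}\rangle-\langle\overrightarrow{vw},\overrightarrow{vu}\rangle=\langle\overrightarrow{wx},\overrightarrow{vu}\rangle-d^2(u,v),$$

so $d(u,v)\le d(x,w)$. Hence $\kappa(u)\le d(u,v)+\|v^*\|\le d(x,w)+\|w^*\|$. Now take the infimum over $(w,w^*)$. □

**Theorem 6.2.** *Theorem 4.1 remains true if the condition $\lambda_n\ge\lambda>0$ is replaced by $\lambda_n>0$ and $\sum\lambda_n^2=\infty$.*

*Proof.* Only step (ii) needs a change. By Lemma 6.1, $\kappa(u_{n+1})\le\kappa(y_n)\le\kappa(u_n)+e_n$, so $\kappa(u_n)$ converges. Taking $w=u_n$ in the definition of $\kappa$ and using (4.2), we get

$$\lambda_n^2\kappa^2(u_n)\le d^2(u_n,y_{n-1})\le\delta_n.$$

By (5.1) and $\sum\lambda_n^2=\infty$, the limit of $\kappa(u_n)$ is zero. So there are $w_n^*\in Aw_n$ with $d(u_n,w_n)+\|w_n^*\|\to0$.

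For $z\in J_1q$, monotonicity at $w_n$ and $z$ gives

$$d^2(w_n,z)+d^2(z,q)\le d^2(w_n,q)+2\|w_n^*\|\,d(w_n,z).$$

The last term tends to zero, and $(w_{n_k})$ defines the same function $r$ as $(u_{n_k})$. This inequality therefore takes the place of (4.3), and the rest of the proof is unchanged. □
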